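# On Saddle Avoidance by Gradient-Based Learning in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Mazumdar, Ratliff, and Sastry that deterministic gradient-play avoids saddle points from almost every initialization. The proof applies Parseval's identity to the difference of two orbits, continued into the past along one unstable eigenvector. It uses no invariant manifold, invariant cone, spectral splitting, or adapted norm. We also show that the printed statement needs a correction when learning rates differ: a strict saddle of the continuous-time dynamics can then attract every orbit. We prove avoidance of all points that are linearly unstable for the update itself, for arbitrary admissible learning rates. This is everything the original argument establishes. It gives the printed statement for equal learning rates, for potential games, and for games in the plane.

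## 1 Introduction

When several learning agents share an environment, each often just follows the gradient of its own cost. It is therefore important to know which outcomes such agents can reach. The main theorem of Mazumdar, Ratliff, and Sastry [1, Section 4.1] says that they almost never converge to a strict saddle of the joint dynamics, even one that is a Nash equilibrium.

Two features separate this result from its counterpart in optimization. Each agent has its own learning rate, and the Jacobian of the dynamics need not be symmetric. Each feature raises a question.

**Q1.** *Which strict saddles are linearly unstable for the update that the agents actually run?*

**Q2.** *How much theory is needed to show that linearly unstable points are avoided when the Jacobian is not symmetric?*

The proof in [1] takes the answer to **Q1** to be "all of them" and then invokes the center-stable manifold theorem. We show that the first step can fail for unequal learning rates. We replace the second by a few lines of Fourier series.

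### 1.1 Related Work

The standard approach to **Q2** is that of Lee et al. [2] and Panageas and Piliouras [3], which [1] follows. The center-stable manifold theorem [4, Theorem III.7] shows that the points trapped near an unstable fixed point form a null set. A countable covering then makes this global. Muşat and Boumal [5, 6] extend the approach to non-invertible and time-varying updates, and [6] proves the local step by the graph transform. We keep the covering argument of [3] and replace the local step.

The closest proofs we know skip the construction of a manifold by comparing two trapped trajectories. For gradient flows, O'Keeffe [7] does this with a cone estimate. Huang [8, Section 10] uses a quadratic form built from a shifted Jacobian, followed by Fubini's theorem along lines. Our proof shares the comparison of two orbits and the use of Fubini's theorem. It differs in how the orbits are compared.

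Our estimate also has precedents. Combining Parseval's identity with a resolvent bound is the small-gain argument of control theory [9]. Weighted $L^2$ norms in time were used by Miklavčič [10] to construct inertial manifolds. Zelik's account [11, Sections 2.2–2.3], which works with a spectral splitting, also continues a half-line solution by a solution of the linear equation.

As for **Q1**, it is known that unequal learning rates can change stability in games [12, 13]. Stabilizing a matrix by diagonal scaling goes back to Fisher and Fuller [14]. Our counterexamples are instances of this effect.

### 1.2 Contributions and Organization

Section 2 fixes the setting. Section 3 addresses **Q1** and identifies the correct statement of the theorem. Section 4 addresses **Q2**: it states the theorem and outlines its proof. Section 5 compares the proof with earlier ones.

The complete proof of the theorem, which is our main contribution, is Appendix A.2. It does not depend on Section 3.

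## 2 Preliminaries

There are $n$ agents. Agent $i$ chooses $x_i\in X_i\subseteq\mathbb R^{m_i}$ and has cost $f_i:X\to\mathbb R$, where $X=X_1\times\cdots\times X_n\subseteq\mathbb R^m$. Write $\omega=(D_1f_1,\dots,D_nf_n)$, where $D_i$ is the derivative with respect to $x_i$. For learning rates $\gamma_i$, put $\Gamma=\operatorname{diag}(\gamma_1I_{m_1},\dots,\gamma_nI_{m_n})$. Gradient-play iterates the map
$$g(x)=x-\Gamma\omega(x).$$

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^m$ or $\mathbb C^m$, or the induced matrix norm. "Null" means of Lebesgue measure zero. We use exactly the hypotheses of [1].

**Assumption 1.** The set $X$ is open and convex, and $g(X)\subseteq X$. Each $f_i$ is $C^2$, $\sup_X\|D\omega\|\le L<\infty$, and $0<\gamma_i<1/L$ for all $i$.

**Definition 1** ([1]). A point $p\in X$ is a *strict saddle* if $\omega(p)=0$ and, for some $0<\ell<m$, the matrix $D\omega(p)$ has $\ell$ eigenvalues with negative real part and $m-\ell$ with positive real part.

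**Definition 2.** A point $p\in X$ is an *unstable fixed point* if $\omega(p)=0$ and $Dg(p)=I-\Gamma D\omega(p)$ has an eigenvalue of modulus greater than one.

We denote these two sets of points by $\mathtt{SSP}(\omega)$ and $\mathtt{UFP}(g)$. We say that gradient-play *avoids* a set $S$ if the points $x\in X$ for which $g^t(x)$ converges to a point of $S$ form a null set. As printed, the theorem of [1] says that gradient-play avoids $\mathtt{SSP}(\omega)$ under Assumption 1.

## 3 Linking Strict Saddles and Unstable Fixed Points

The proof in [1] uses the saddle property only once, to assert that $I-\Gamma D\omega(p)$ has an expanding eigenvalue. What it establishes is therefore avoidance of $\mathtt{UFP}(g)$. We now examine the inclusion $\mathtt{SSP}(\omega)\subseteq\mathtt{UFP}(g)$ in three classes of games. The positive results are proved in Appendix A.1.

### 3.1 General-sum games

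**Proposition 1.** *A strict saddle is an unstable fixed point if all learning rates are equal. The same holds for arbitrary learning rates if $\ell$ is odd, and in particular if $m=2$.*

Without some such condition, both the inclusion and the printed theorem fail.

**Proposition 2.** *There is a three-player game, with learning rates satisfying Assumption 1, in which every orbit converges to a global Nash equilibrium that is a strict saddle.*

*Proof.* On $X=\mathbb R^3$, let $f_i(x)=\frac12x_i^2+3x_ix_{i+1}$, with indices modulo $3$. Take $\Gamma=h\operatorname{diag}(1,1,27)$ with $0<h<1/108$. Then $\omega$ is linear, and
$$D\omega=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix},\qquad \Gamma D\omega=h\begin{bmatrix}1&3&0\\0&1&3\\81&0&27\end{bmatrix}.$$
Assumption 1 holds with $L=4$. If the other players choose $0$, player $i$ has cost $\frac12x_i^2$, so the origin is a global Nash equilibrium. The eigenvalues of $D\omega$ are $4$ and $(-1\pm3\sqrt3\,\mathrm i)/2$, so it is also a strict saddle.

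The characteristic polynomial of $h^{-1}\Gamma D\omega$ is
$$(\mu-1)^2(\mu-27)-729=(\mu-28)(\mu^2-\mu+27).$$
Thus the linear map $g$ has the eigenvalue $1-28h\in(0,1)$ and a conjugate pair of squared modulus $1-h+27h^2<1$. Hence $g^t(x)\to0$ for every $x$. ∎

### 3.2 Zero-sum games

Zero-sum structure does not prevent the failure.

**Proposition 3.** *There is a two-player zero-sum game, with learning rates satisfying Assumption 1, in which every orbit converges to a strict saddle.*

*Proof.* Player 1 chooses $(a,b)\in\mathbb R^2$ and player 2 chooses $y\in\mathbb R$. The costs are $(f,-f)$, with $f=\frac12(a^2+b^2)+2ay+y^2$. In the coordinate order $(a,y,b)$,
$$D\omega=\begin{bmatrix}1&2&0\\-2&-2&0\\0&0&1\end{bmatrix}.$$
This matrix has norm less than $4$ and eigenvalues $1$ and $(-1\pm\sqrt7\,\mathrm i)/2$, so the origin is a strict saddle.

Take $\gamma_1=4h$ and $\gamma_2=h$ with $0<h<1/16$. The eigenvalues of $\Gamma D\omega$ are $4h$ and $h(1\pm\sqrt7\,\mathrm i)$. Those of the linear map $g$ therefore have moduli $1-4h$ and $\sqrt{1-2h+8h^2}$, both less than one. ∎

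### 3.3 Potential games

In a potential game, $\omega$ is the gradient of a single function, so $D\omega$ is symmetric.

**Proposition 4.** *In a potential game, every strict saddle is an unstable fixed point, whatever the learning rates.*

### 3.4 Main Takeaways

The printed theorem is false for general learning rates, even arbitrarily small ones. Instability must be read from $\Gamma D\omega$ rather than from $D\omega$. In the settings of Propositions 1 and 4, no strict saddle is lost by this change.

## 4 Non-Convergence of Gradient-Based Learning

We can now state the theorem of [1] in its correct form.

**Theorem 1.** *Under Assumption 1, the set of initial points from which gradient-play converges to an unstable fixed point has measure zero.*

The fixed points need not be isolated. Their Jacobians may have complex eigenvalues, Jordan blocks, and eigenvalues on the unit circle. We outline the argument here and give it in full in Appendix A.2.

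*Proof sketch.* Let $A=Dg(p)$ and $Az=\lambda z$ with $|\lambda|>1$. Suppose two orbits stay near $p$ and initially differ by a multiple of $\operatorname{Re}z$. Their difference is bounded and nearly solves $v_{t+1}=Av_t$. The eigenvector continues it to negative times as an exact solution that decays into the past.

The series $\sum_t v_t\zeta^{-t}$ then converges for $1<|\zeta|<|\lambda|$. Some circle in this annulus misses the spectrum of $A$, and Parseval's identity on that circle forces $v=0$. So the trapped set meets each line parallel to $\operatorname{Re}z$ at most once, and is null. Countably many preimages of such sets contain all the initial points in question.

**Corollary 1.** *Under Assumption 1, gradient-play avoids:*

1. *all zeros $p$ of $\omega$ at which $\Gamma D\omega(p)$ has an eigenvalue with negative real part, and in particular all strict saddles of $\dot x=-\Gamma\omega(x)$;*
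2. *all of $\mathtt{SSP}(\omega)$, if the learning rates are equal, or the game is a potential game, or $m=2$;*
3. *all points of $\mathtt{SSP}(\omega)$ with $\ell$ odd.*

### 4.1 Implications and Interpretation

The threshold in Theorem 1 cannot be lowered. If $Dg(p)$ has spectral radius less than one at a fixed point $p$, then $\|Dg(p)^k\|<1$ for some $k$. So $g^k$ contracts a ball around $p$, and $p$ attracts an open set. Only the borderline case of spectral radius exactly one is left undecided.

The proof uses little about games. It needs only that $g$ is continuous, is $C^1$ near its fixed points, and pulls null sets back to null sets. It therefore also proves the Euclidean case of the general avoidance theorem [5, Theorem 4].

## 5 Discussion and Future Directions

The answer to **Q1** depends on the ratios of the learning rates. The answer to **Q2** is that one eigenvector and the textbook facts in Appendix A.3 suffice.

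### 5.1 Links with Prior Work

The proofs in [1, 2, 3, 5] cite an invariant manifold theorem, and [6] constructs invariant graphs using contractions on a function space. Our proof constructs no manifold or graph and uses no fixed-point theorem.

The comparison arguments of [7, 8] are already short, but they are applied to gradient flows. There the Jacobian is symmetric, so its eigenspaces are orthogonal and Euclidean lengths grow as the eigenvalues dictate. In games this fails. For example, a strict saddle of a three-player quadratic game, with unit learning rates and $L=0.9$, can have
$$Dg(p)=\begin{bmatrix}0.9&0.8&0\\0&0.9&0\\0&0&1.1\end{bmatrix}.$$
This matrix stretches the stable vector $(0,1,0)$ more than the unstable vector $(0,0,1)$.

To cover games, the usual cone argument therefore has three stages:

1. Split $\mathbb R^m$ into sums of generalized eigenspaces.
2. Build adapted norms, or an indefinite quadratic form solving a Lyapunov equation.
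3. Show that the resulting cone is preserved and that vectors in it grow.

Our proof replaces all three with the single inequality (2) below. Its only spectral input is that a matrix has finitely many eigenvalues, and it is no longer for a general matrix than for a symmetric one.

### 5.2 Open Questions

We have treated the deterministic theorem only. The stochastic results of [1] rest on separate theorems from stochastic approximation, and we make no claim about them. Our use of Fourier series requires a linear part that does not depend on time. It would be interesting to find an equally short argument for vanishing learning rates, as studied in [6].

## Appendix A. Proofs of the Main Results

### A.1 Proofs on Links Between Saddles and Unstable Fixed Points

Write $J=D\omega(p)$. If $\Gamma J$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu<0$, then $Dg(p)$ has the eigenvalue $1-\mu$, of modulus greater than one. It therefore suffices to find such a $\mu$.

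*Proof of Proposition 1.* For equal learning rates, $\Gamma J$ is a positive multiple of $J$, and the claim is immediate.

Now let $\ell$ be odd. The non-real eigenvalues of $J$ come in conjugate pairs, so $J$ has an odd number of negative real eigenvalues. It has no zero eigenvalue, so $\det J<0$. Hence $\det(\Gamma J)<0$, and the real matrix $\Gamma J$ has a negative eigenvalue. If $m=2$, then $\ell=1$. ∎

*Proof of Proposition 4.* The symmetric matrix $J$ has a negative eigenvalue. So does the congruent matrix $\Gamma^{1/2}J\Gamma^{1/2}$, which is similar to $\Gamma J$. ∎

### A.2 Proofs of the Avoidance Results

*Proof of Theorem 1.*

**(a) The points trapped near an unstable fixed point form a null set.** Let $p\in\mathtt{UFP}(g)$ and $A=Dg(p)$. Take $z\in\mathbb C^m\setminus\{0\}$ with $Az=\lambda z$ and $|\lambda|>1$. Replacing $z$ by $\mathrm iz$ if necessary, assume that $u=\operatorname{Re}z\neq0$.

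Choose $r\in(1,|\lambda|)$ that is not the modulus of an eigenvalue of $A$. The inverse of $\zeta I-A$ is continuous, hence bounded, on the circle $|\zeta|=r$. So there is $c>0$ with
$$\|(\zeta I-A)w\|\ge2c\|w\|\qquad\text{for all }|\zeta|=r,\ w\in\mathbb C^m.\tag{1}$$
Let $B_p\subset X$ be a closed ball of positive radius, centered at $p$, on which $\|Dg-A\|\le c$. The trapped set
$$K_p=\{x\in B_p:\ g^t(x)\in B_p\text{ for all }t\ge0\}$$
is compact. By Fubini's theorem, it is null provided that it meets each line parallel to $u$ at most once.

So suppose that $x$ and $x+su$ both lie in $K_p$, with $s\in\mathbb R$. For $t\in\mathbb Z$, define
$$v_t=\begin{cases}g^t(x+su)-g^t(x),&t\ge0,\\ s\operatorname{Re}(\lambda^tz),&t\le0,\end{cases}\qquad\qquad e_t=v_{t+1}-Av_t.$$
Both formulas give $v_0=su$. We have $\|e_t\|\le c\|v_t\|$ for every $t$. For $t\ge0$, this is the mean value inequality for $y\mapsto g(y)-Ay$ on $B_p$. For $t<0$, we have $e_t=0$ because $A$ is real.

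The sequence $v_t$ is bounded for $t\ge0$ and is $O(|\lambda|^t)$ for $t\le0$. Since $1<r<|\lambda|$, the series
$$V(\zeta)=\sum_{t\in\mathbb Z}v_t\zeta^{-t}\qquad\text{and}\qquad E(\zeta)=\sum_{t\in\mathbb Z}e_t\zeta^{-t}$$
converge absolutely on $|\zeta|=r$. Shifting the index gives $E(\zeta)=(\zeta I-A)V(\zeta)$, so $2c\|V(\zeta)\|\le\|E(\zeta)\|$ by (1). Square this and average over the circle. Parseval's identity gives
$$4c^2\sum_{t\in\mathbb Z}r^{-2t}\|v_t\|^2\ \le\ \sum_{t\in\mathbb Z}r^{-2t}\|e_t\|^2\ \le\ c^2\sum_{t\in\mathbb Z}r^{-2t}\|v_t\|^2\ <\ \infty.\tag{2}$$
Hence every $v_t$ vanishes. In particular $su=0$, so $s=0$. Thus $K_p$ is null.

**(b) From local to global.** Since $X$ is convex, $\omega$ is $L$-Lipschitz. Therefore
$$\|g(x)-g(y)\|\ge\big(1-L\max_i\gamma_i\big)\|x-y\|\qquad\text{for all }x,y\in X.$$
The constant is positive, so $g$ has a Lipschitz inverse on $g(X)$. Hence preimages of null sets under $g$ are null.

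By Lindelöf's lemma, the interiors of countably many balls $B_{p_j}$ cover $\mathtt{UFP}(g)$. An orbit that converges to a point of $\mathtt{UFP}(g)$ eventually stays in one of these balls. Its initial point therefore lies in
$$\bigcup_j\bigcup_{t\ge0}(g^t)^{-1}(K_{p_j}),$$
which is a countable union of null sets. ∎

*Proof of Corollary 1.* Each listed set is contained in $\mathtt{UFP}(g)$. For item 1, this is the opening observation of Appendix A.1. For items 2 and 3, it follows from Propositions 1 and 4. Now apply Theorem 1. ∎

### A.3 Classical Results from Analysis

The proof of Theorem 1 uses the following textbook facts.

- **Mean value inequality.** A $C^1$ map whose derivative has norm at most $c$ on a convex set is $c$-Lipschitz on that set.
- **Parseval's identity.** If $a_t\in\mathbb C^m$ and $\sum_{t\in\mathbb Z}r^{-t}\|a_t\|<\infty$, then the average of $\|\sum_ta_t\zeta^{-t}\|^2$ over $|\zeta|=r$ equals $\sum_tr^{-2t}\|a_t\|^2$. This case follows by expanding the square and integrating term by term.
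- **Fubini's theorem.** A Borel subset of $\mathbb R^m$ is null if it meets every line of a fixed direction in a set of length zero.
- **Lipschitz images.** A Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ sends null sets to null sets.
- **Lindelöf's lemma.** Every open cover of a subset of $\mathbb R^m$ has a countable subcover.
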